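# SINKHORN'S ALGORITHM SOLVES RANDOMLY PERTURBED MULTI-MARGINAL OPTIMAL TRANSPORT TO HIGH ACCURACY IN POLYNOMIALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn's algorithm is usually regarded as a low-accuracy solver for Multi-Marginal Optimal Transport (MMOT), and its general complexity bounds are polynomial in $1/\varepsilon$. We show that small noise in the data removes this limitation. Take a bounded instance with $m$ marginals on $n$ points, and add Gaussian noise of size $\sigma$ to its cost and marginals. Outside an event of probability $\delta$, and provided the marginals stay non-negative, the entropic bias is exponentially small below an inverse-polynomial temperature. Ordinary Multi-Sinkhorn at one temperature then solves the perturbed, unregularised problem to accuracy $\varepsilon$ in $\mathrm{poly}(m,n,1/\sigma,1/\delta)\log(2/\varepsilon)$ steps. This count is polynomial in $m$, although the plan has $n^m$ entries. It also holds for junction-tree costs, such as fixed-support barycenters, with the cost noise confined to the local tables. For two marginals, temperature halving makes cost noise unnecessary. Adding a random perturbation and an iterated cost-aware recovery then solves *every* two-marginal instance with costs in $[0,1]$ in $\mathrm{poly}(n)\log^2(2/\varepsilon)$ expected Sinkhorn steps. Our polynomials have high degree, and we make no worst-case claim for $m\ge3$.

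## 1 INTRODUCTION

MMOT seeks the cheapest joint distribution with prescribed marginals. Its most common solver adds entropy at a temperature $\eta$ and rescales one marginal at a time (Cuturi, 2013; Benamou et al., 2015; Lin et al., 2022). A step needs only marginal sums, so it stays cheap for graphical costs even when the plan is too large to store (Altschuler and Boix-Adserà, 2023).

**The accuracy floor.** Entropy moves the optimum. The standard analysis controls this bias by taking $\eta$ of order $\varepsilon$, and obtains about $\varepsilon^{-2}$ steps. Anonymous (2026) observes the resulting plateaus and proposes DRMOT, a Douglas–Rachford (DR) method that converges linearly at an unquantified rate. That work raises a basic question: does high accuracy require giving up entropic scaling?

Two known facts suggest that it may not. The bias eventually decays exponentially in $1/\eta$ (Cominetti and San Martín, 1994; Weed, 2018), and Sinkhorn converges linearly at each temperature (Carlier, 2022). Together they do not give a useful bound. The first depends on an instance-specific gap, and the known contraction factor in the second is exponentially close to one in $1/\eta$. We bound both quantities polynomially for perturbed data.

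**Contributions.**

1. With Gaussian noise in the cost and marginals, the **entropic bias is exponentially small** below an inverse-polynomial temperature (Theorem 4.1).
2. In the same model, **Multi-Sinkhorn needs $\mathrm{poly}(m,n,1/\sigma,1/\delta)\log(2/\varepsilon)$ steps**. Polynomially many steps and one linear solve give the exact optimum (Theorem 4.2).
3. For two marginals and any cost in $[0,1]$, **temperature halving attains the same form of bound under marginal noise alone** (Theorem 4.3). An iterated recovery turns this into a **worst-case** guarantee (Theorem 4.4).
4. Cost noise alone does not suffice for preset schedules. On perturbed dense instances, DRMOT eventually needs exponentially many iterations in $m$ per digit, unless it terminates exactly (Section 5).

Table 1: Arithmetic bounds for dense costs of bounded range. Here $P=\mathrm{poly}(m,n,1/\sigma,1/\delta)$. Our results improve the dependence of Sinkhorn on $\varepsilon$. They do not improve on interior-point running times.

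| Algorithm | Instances | Complexity |
|---|---|---|
| Multi-Sinkhorn (Lin et al., 2022) | all | $\tilde{\mathcal O}(m^3n^m/\varepsilon^2)$ |
| Packing LP (Augustino et al., 2026) | all | $\tilde{\mathcal O}(m^2n^m/\varepsilon)$ |
| DRMOT (Anonymous, 2026) | all | linear rate, unquantified |
| Multi-Sinkhorn (Theorem 4.2) | noisy cost and marginals | $Pn^m\log(2/\varepsilon)$ |
| Sinkhorn with halving (Theorem 4.3) | $m=2$, noisy marginals | $P\log(2/\varepsilon)$ |
| Iterated recovery (Theorem 4.4) | $m=2$, all | $\mathrm{poly}(n)\log^2(2/\varepsilon)$, expected |

**Related theoretical work.** Smoothed analysis is due to Spielman and Teng (2004). Anagnostides and Sandholm (2024) prove smoothed linear rates for Euclidean methods in matrix games, but not for the entropic method they consider. Xiong (2025) treats restarted PDHG on random linear programs. Both randomise the matrix, whereas the constraint matrix of MMOT is fixed. Kelner and Spielman (2006) and Bach et al. (2025) use right-hand-side noise for simplex methods.

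Cost noise is known to isolate the optimum over 0/1 polytopes (Beier and Vöcking, 2006; Friedlander, 2026). MMOT polytopes lack this integrality. Our argument adapts the injection in Ta-Shma's (2015) proof of the isolation lemma, and uses it once for the cost and once for the marginals.

Temperature schedules were studied by Schmitzer (2019) and Chizat (2024). Reducing a smoothing parameter under a sharpness condition appears in Gilpin et al. (2012). Theorem 4.4 combines the residual transport of Anonymous (2026) with the scaling idea of Edmonds and Karp (1972). Cole et al. (2023) give a different polynomial first-order method that covers two marginals.

## 2 PRELIMINARIES

**Notation.** Let $m,n\ge2$ and $N=n^m$. A *cell* is an index $i\in[n]^m$, and $r_k(X)$ is the $k$-th marginal of a tensor $X$. Marginals are prescribed on a nonempty set of modes $\mathcal K\subseteq[m]$. Standard MMOT has $\mathcal K=[m]$, and "two marginals" means $m=2$, $\mathcal K=\{1,2\}$. Put $\mathcal MX=(r_k(X))_{k\in\mathcal K}$, and let $a_i$ be the image under $\mathcal M$ of a unit mass at $i$. Define

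$$E=\{(v_k)_{k\in\mathcal K}: v_k\in\mathbb R^n,\ \langle\mathbf 1,v_k\rangle=0\},\qquad d=\dim E<mn .$$

The differences $a_i-a_j$ span $E$, and $\mathcal M$ has rank $d+1$. The convex hull of the $a_i$ has diameter at most $\sqrt{2m}\le m$ in the Euclidean norm $\|\cdot\|$. We write $\operatorname{osc}$ for maximum minus minimum. Arithmetic is exact and includes exponentials and logarithms.

**Definition 2.1** (MMOT). For a cost $C$ and probability vectors $p=(p_k)_{k\in\mathcal K}$,

$$\mathrm{OPT}=\min\{\langle C,X\rangle: X\ge0,\ \mathcal MX=p\}.\tag{1}$$

The *entropic plan* $X_\eta$ minimises $\langle C,X\rangle+\eta\sum_iX_i\log X_i$ over the same set.

**Duality.** For $y\in E$, define the dual objective and reduced costs by

$$f_p(y)=\min_i\big(C_i-\langle a_i-p,y\rangle\big),\qquad s_i(y)=\max_j\big(C_i-C_j-\langle a_i-a_j,y\rangle\big).$$

Then $\max f_p=\mathrm{OPT}$, and every feasible $X$ satisfies

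$$\langle C,X\rangle-f_p(y)=\sum_is_i(y)X_i.\tag{2}$$

Let $\Omega(y)=\{i:s_i(y)=0\}$ and $Q(y)=\operatorname{conv}\{a_i:i\in\Omega(y)\}$. The finite set $\mathcal V=\{y:\dim Q(y)=d\}$ indexes the vertices of the hypograph of $f_p$. None of these three objects depends on $p$.

**Junction-tree costs.** Let $B_1,\dots,B_L\subseteq[m]$, with $L\le m$, be *bags* that cover $[m]$. They are the nodes of a tree in which the bags containing any given mode are connected. We consider costs given by local tables,

$$C_i=\sum_{l=1}^Lc_l(i_{B_l}).\tag{3}$$

A single bag gives an arbitrary dense tensor. Bags $\{k,m\}$ for $k<m$, with $\mathcal K=[m-1]$, give fixed-support barycenters.

We use the junction-tree theorem (Wainwright and Jordan, 2008). If probability tables $z=(z_l)$ agree on the intersections of adjacent bags, they are the bag marginals of a *Markov plan* whose support is exactly $\{i:z_l(i_{B_l})>0\text{ for all }l\}$.

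**Definition 2.2** (Noise). Fix $\sigma\in(0,1]$.

- *Marginal noise* means $p=\bar p+\sigma\xi$. Here $\bar p$ is any tuple of probability vectors and $\xi$ is standard Gaussian on $E$.
- *Cost noise* means that the tables in (3) are $c=\bar c+\sigma g$. Here $\|\bar c\|_\infty\le1$ and $g$ has independent standard Gaussian entries, independent of $\xi$.

A statement holds *with confidence $1-\delta$* if the probability that $p\ge0$ and the statement fails is at most $\delta$.

A negative entry of $p$ makes (1) infeasible. This has probability at most $\delta$ when every entry of $\bar p$ is at least $\sigma\sqrt{2\log(mn/\delta)}$. Throughout, $\delta,\varepsilon\in(0,1)$, and errors refer to the perturbed instance.

## 3 THE ALGORITHMS

### 3.1 Multi-Sinkhorn

Let $X(y,\eta)$ be the probability tensor proportional to $\exp((\langle a_i,y\rangle-C_i)/\eta)$.

**Algorithm 1** Multi-Sinkhorn with temperatures $\eta_1,\dots,\eta_T$

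1. Set $y\leftarrow0$.
2. For $t=1,\dots,T$:
   - Set $X\leftarrow X(y,\eta_t)$ and choose $k\in\mathcal K$ maximising $\mathrm{KL}(p_k\,\|\,r_k(X))$.
   - Set $y_k\leftarrow y_k+\eta_t\log(p_k/r_k(X))$, then subtract the mean of $y_k$.
3. Return $y$ and $X(y,\eta_T)$.

At constant temperature this is the greedy method of Lin et al. (2022). If every bag has at most $w$ modes, message passing performs a step in $\mathrm{poly}(m)\,n^w$ operations.

### 3.2 Recovery of a feasible plan

For each $k\in\mathcal K$ in turn, scale down the slices of $X$ whose mass exceeds the target. Then add any non-negative tensor whose marginals are the deficits, and call the result $\hat X$. Both the rank-one correction and the cost-aware correction of Anonymous (2026) have this form.

Suppose that $X$ has mass one and $\|X-X_\eta\|_1\le\zeta$. Each mode removes mass at most $\|(r_k(X)-p_k)_+\|_1\le\zeta/2$, and the same total is added back. Therefore

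$$\|\hat X-X\|_1\le m\zeta,\qquad\langle C,\hat X-X_\eta\rangle\le m\zeta\operatorname{osc}(C).\tag{4}$$

### 3.3 Sharpness and the reduced-cost gap

**Definition 3.1.** An instance is *$\rho$-sharp* if some $Q(y^\star)$ contains the ball of radius $\rho$ about $p$ in $p+E$. It has *gap $\gamma$* if some dual optimum has all its nonzero reduced costs at least $\gamma$.

Taking support functions, and then directional derivatives of $f_p$ at $y^\star$, gives two equivalent forms of sharpness:

$$\max_{i\in\Omega(y^\star)}\langle a_i-p,v\rangle\ge\rho\|v\|\quad(v\in E),\tag{5}$$

$$f_p(y)\le f_p(y^\star)-\rho\|y-y^\star\|\quad(y\in E).\tag{6}$$

Thus $y^\star$ is the unique dual optimum and lies in $\mathcal V$. It follows that the polytopes $Q(y)$, $y\in\mathcal V$, have disjoint interiors. By (2), they cover all tuples of probability vectors.

**Theorem 3.2** (Polynomial margins). *Under cost and marginal noise, put*

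$$R=2m\Big(1+\sqrt{2\log(N^2/\delta)}\Big),\quad\gamma=\frac{\sigma\delta}{3m^2n\sqrt{\log N}},\quad\rho=\frac{\sigma\delta\gamma}{4Rm^2n}.$$

*With confidence $1-4\delta$, the instance is $\rho$-sharp, has gap $\gamma$, has unique optimal bag marginals, and satisfies $\operatorname{osc}(C)\le R$.*

**Theorem 3.3** (Two marginals). *For two marginals, any fixed cost and marginal noise, the instance is $\sigma\delta/(24n^{7/2})$-sharp with confidence $1-\delta$.*

Appendix 7 gives the proofs. In Theorem 3.2, marginal noise makes the dual objective drop quadratically from its best vertex to every other vertex. Cost noise keeps the other vertices far away, so the drop is at least linear. The tensor size enters the margins only through $\log N$.

### 3.4 Iterated cost-aware recovery

For two marginals, the algorithm can supply the noise itself. It solves a perturbed problem, keeps most of the resulting plan, and transports the remainder with the original cost.

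**Algorithm 2** Iterated recovery for two marginals

1. Set $Z\leftarrow0$, $\tau=1/(2n^2)$ and $\sigma=1/(128n^4)$.
2. Repeat $\lceil\log_2(3/\varepsilon)\rceil$ times:
   - Set $\omega\leftarrow1-\|Z\|_1$ and $q\leftarrow(p-\mathcal MZ)/\omega$.
   - Draw $q'=(1-\tau/8)q+\tau\mathbf 1/(8n)+\sigma\xi$. Redraw unless $q'\ge0$ and $\|q'-q\|_1\le\tau$.
   - Compute $\hat X,y$ for $(C,q')$ as in Theorem 4.3, with $\delta=1/4$ and accuracy $\varepsilon/3$. Redraw $q'$ unless $\langle C,\hat X\rangle-f_{q'}(y)\le\varepsilon/3$.
   - Set $Z\leftarrow Z+\omega[\hat X-\tau]_+$, subtracting entrywise.
3. Return $Z$ plus the rank-one plan with marginals $p-\mathcal MZ$.

## 4 CONVERGENCE RATES

In this section $P$ is a universal polynomial in $m,n,1/\sigma,1/\delta$. All temperatures and step counts are explicit functions of these parameters and $\varepsilon$.

**Theorem 4.1** (Exponentially small bias). *Under cost and marginal noise, with confidence $1-\delta$,*

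$$\langle C,X_\eta\rangle-\mathrm{OPT}\le\exp\big(-1/(P\eta)\big)\qquad\text{for all }0<\eta\le1/P .$$

**Theorem 4.2** (Smoothed complexity). *Assume cost and marginal noise.*

*(a) For each $\varepsilon$ there is a constant temperature $\eta\ge1/(P\log(2/\varepsilon))$ such that, with confidence $1-\delta$, at most $P\log(2/\varepsilon)$ steps of Algorithm 1 give*

$$\langle C,\hat X\rangle\le\mathrm{OPT}+\varepsilon,\qquad\|\hat X-X\|_1\le\varepsilon.\tag{7}$$

*(b) With confidence $1-\delta$, at most $P$ steps at a constant temperature identify the support of the optimal bag marginals. One linear system with at most $m^2n$ unknowns then gives their exact values.*

**Theorem 4.3** (Temperature halving). *Consider two marginals, any $C\in[0,1]^{n\times n}$, and marginal noise. For each $\varepsilon$ there is a schedule of at most $P\log(2/\varepsilon)$ steps through the temperatures $1,\frac12,\frac14,\dots$ such that, with confidence $1-\delta$, both (7) and $\langle C,\hat X\rangle-f_p(y)\le\varepsilon$ hold.*

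**Theorem 4.4** (Worst case). *For every two-marginal instance with $C\in[0,1]^{n\times n}$, Algorithm 2 returns a feasible plan of cost at most $\mathrm{OPT}+\varepsilon$. It uses $\mathrm{poly}(n)\log^2(2/\varepsilon)$ Sinkhorn steps in expectation.*

Appendix 8 analyses Sinkhorn on sharp instances. Its main point is that the curvature at the entropic optimum has a lower bound that does not deteriorate as $\eta\to0$. Appendices 9 and 10 deduce the theorems.

## 5 LIMITS AND COMPARISON WITH SPLITTING

### 5.1 Cost noise alone is insufficient

**Proposition 5.1.** *Let $m=n=2$, $C_{12}+C_{21}-C_{11}-C_{22}\ge1$ and $0<h\le1/8$. Consider the two instances with $p_1=(\frac12\pm h,\frac12\mp h)$ and $p_2=(\frac12,\frac12)$. Run Sinkhorn on both from $y=0$, with a common sequence of modes and of temperatures in $(0,1]$. If after $t$ steps both iterates are within $h/4$ of their optimal plans in $\ell_1$, then*

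$$t\ge\frac1{10h\,(1+2\log(1/h))}.$$

The hypothesis survives any perturbation of size at most $1/4$ in each entry of $C_{ij}=\mathbf 1_{i\ne j}$. On these instances, (7) places the iterate within $5\varepsilon$ of the optimum. A preset schedule therefore needs nearly $1/\varepsilon$ steps.

### 5.2 Douglas–Rachford splitting

Let $\mathcal A=\{X:\mathcal MX=p\}$. DRMOT iterates $X=[Y-\lambda C]_+$ and $Y\leftarrow\mathsf{Proj}_{\mathcal A}(2X-Y)+Y-X$.

**Proposition 5.2.** *Take a single bag, $\mathcal K=[m]$, and an instance satisfying the conclusions of Theorem 3.2. For every $\lambda>0$, DRMOT has a unique fixed point $Y^\star$. From any start and for all large $t$,*

$$\|Y^{(t+1)}-Y^\star\|^2\ge(1-m^2n^{2-m})\,\|Y^{(t)}-Y^\star\|^2 .$$

For large $m$, each further digit of $Y^\star$ thus takes $\Omega(n^{m-2}/m^2)$ iterations, unless $Y^\star$ is reached exactly. Sinkhorn's count in Theorem 4.2 is polynomial in $m$. This comparison does not conflict with the three-marginal experiments of Anonymous (2026). Appendix 11 proves both propositions.

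## 6 CONCLUSION

On randomly perturbed MMOT instances, entropic scaling reaches high accuracy in a number of steps polynomial in $m$, $n$, the inverse noise level, the inverse failure probability and the number of digits. For two marginals, a randomised recovery procedure extends this to all instances with bounded costs.

The exponents are too large to predict practical running times. We also leave two questions open. We do not know whether cost noise is necessary for temperature halving when $m\ge3$. Nor do we treat a graphical cost with cycles when the noise is confined to its edges rather than its bags.

## 7 PROOFS OF THEOREMS 3.2 AND 3.3: POLYNOMIAL MARGINS

Each argument maps almost all inputs injectively to good inputs while moving them very little.

**Lemma 7.1** (Gaussian shift). *Let $g$ be standard Gaussian, and let $x\mapsto x+h(x)$ be injective on a set $A$. Suppose that $A$ splits into finitely many measurable pieces, on each of which the map is affine with determinant at least $1-\beta>0$, where $\beta\ge0$. Then its image has probability at least*

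$$\mathbb P(A)-\beta-\mathbb E\big[\mathbf 1_A\big(|\langle g,h(g)\rangle|+\tfrac12\|h(g)\|^2\big)\big].$$

*Proof.* Changing variables on each piece bounds the probability below by $(1-\beta)\,\mathbb E[\mathbf 1_A\exp(-\langle g,h\rangle-\|h\|^2/2)]$. Now use $(1-\beta)e^{-x}\ge1-\beta-|x|$. ∎

### 7.1 Cost noise creates a gap

**Lemma 7.2.** *Fix $p\ge0$. With probability at least $1-\delta$ over the cost noise, the optimal bag marginals are unique. On the same event, some dual optimum has reduced cost zero on the support of their Markov plan and at least $\gamma$ elsewhere.*

*Proof.* The feasible bag marginals form a polytope, so almost every $c$ has a unique minimiser $z^\star$. Let $S(c)$ be its support, a set of table entries. Some optimal plan has at most $d+1$ nonzero cells, so $|S|\le L(d+1)\le m^2n$.

Put $c'=c-\gamma\mathbf 1_S$. Every table of a feasible $z$ has mass one, and hence

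$$\langle c',z\rangle=\langle c,z\rangle-\gamma L+\gamma\,z(S^c).$$

Thus $z^\star$ is also the unique minimiser for $c'$. In particular $S(c')=S(c)$, so $c\mapsto c'$ is injective.

Let $y$ be dual optimal for $c$, and let $b_i$ count the table entries used by cell $i$ that lie outside $S$. The Markov plan of $z^\star$ is optimal and has support $\{i:b_i=0\}$. By (2), $s_i(y)=0$ there. Since $C'_i=C_i-\gamma L+\gamma b_i$, the reduced costs of $y$ for $c'$ are $s_i(y)+\gamma b_i$. So $y$ is dual optimal for $c'$, and $c'$ has the stated property.

There are $D\le mN\le N^2/2$ table entries, so $\mathbb E\|g\|_\infty\le\sqrt{2\log(2D)}\le2\sqrt{\log N}$. By Lemma 7.1, the image of $c\mapsto c'$ misses probability at most

$$\frac\gamma\sigma\,m^2n\cdot2\sqrt{\log N}+\frac{\gamma^2m^2n}{2\sigma^2}\le\delta.\qquad∎$$

### 7.2 Marginal noise separates the dual vertices

**Lemma 7.3.** *Fix $C$ with $\operatorname{osc}(C)\le R$, and put $t=\sigma\delta/(2Rmn)$. With probability at least $1-\delta$ over the marginal noise, some $y^\star\in\mathcal V$ satisfies*

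$$f_p(y^\star)-f_p(y')\ge\tfrac t2\|y^\star-y'\|^2\qquad(y'\in\mathcal V).\tag{8}$$

*Proof.* Let $y\in\mathcal V$, $k\in\mathcal K$ and $j,j'\in[n]$. Since $Q(y)$ is full-dimensional, some $i\in\Omega(y)$ has $i_k=j$. Comparing $i$ with the cell obtained by changing $i_k$ to $j'$ gives $y_k(j')-y_k(j)\le R$. As $y_k$ has sum zero, $\|y\|\le R\sqrt{mn}$.

We use the touching-paraboloid device from the Alexandrov–Bakelman–Pucci estimate. For $q\in\bar p+E$, let $y=y(q)$ maximise $f_q(y)+\frac t2\|y\|^2$ over $\mathcal V$, with ties broken in a fixed order. Put $p=q+ty$. For every $y'\in\mathcal V$,

$$f_p(y)-f_p(y')\ge\tfrac t2\big(\|y'\|^2-\|y\|^2\big)+t\langle y,y-y'\rangle=\tfrac t2\|y-y'\|^2 .$$

So $p$ satisfies (8). It also determines $y$, which makes $q\mapsto p$ injective. By Lemma 7.1 and $\mathbb E\|\xi\|\le\sqrt{mn}$, the image misses probability at most $tRmn/\sigma+t^2R^2mn/(2\sigma^2)\le\delta$. ∎

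*Proof of Theorem 3.2.* A Gaussian tail bound gives $\operatorname{osc}(C)\le2m(1+\|g\|_\infty)\le R$ except with probability $\delta$. Each entry of $p$ has density at most $1/\sigma$, so some entry lies in $[0,\rho)$ with probability at most $mn\rho/\sigma\le\delta$. Apply Lemma 7.2 conditionally on $p$, and Lemma 7.3 conditionally on $C$. With confidence $1-4\delta$, both conclusions hold, $\operatorname{osc}(C)\le R$, and all entries of $p$ are at least $\rho$.

For $v\in E$, using $v_k\perp\mathbf 1$,

$$\max_i\langle a_i-p,v\rangle=\sum_{k\in\mathcal K}\big\langle p_k,(\max v_k)\mathbf 1-v_k\big\rangle\ge\rho\|v\|.$$

A point of the hypograph of $f_p$ is a convex combination of vertices plus a recession direction. So every $y\in E$ can be written as $y=\sum_j\theta_jy^{(j)}+v$, with convex weights $\theta_j$ and $y^{(j)}\in\mathcal V$, in such a way that

$$f_p(y)\le\sum_j\theta_jf_p(y^{(j)})-\rho\|v\|.\tag{9}$$

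By (8) and (9), $y^\star$ is the unique dual optimum. It therefore has the gap given by Lemma 7.2.

Let $y'\ne y^\star$ be in $\mathcal V$. Since $Q(y')$ and $Q(y^\star)$ have disjoint interiors, some $i\in\Omega(y')$ is outside $\Omega(y^\star)$. The function $s_i$ is $m$-Lipschitz, so $\|y'-y^\star\|\ge\gamma/m$. The right side of (8) is thus at least $(t\gamma/2m)\|y'-y^\star\|=\rho\|y'-y^\star\|$. Substituting into (9) and using the triangle inequality proves (6). ∎

### 7.3 Two marginals

*Proof of Theorem 3.3.* Triangulate each $Q(y)$, $y\in\mathcal V$, using its own vertices. The simplices have disjoint interiors and cover $\{p\ge0\}$. Put $\theta=\sigma\delta/(8n)$, and shrink the interior of each simplex by the factor $1-\theta$ about its barycenter.

This map is injective, has determinant at least $1-\theta d$, and moves points by at most $2\theta$. By Lemma 7.1, the probability that $p\ge0$ lies outside its image is at most

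$$\theta d+2\theta\sqrt d/\sigma+2\theta^2/\sigma^2\le\delta .$$

A point of the image has the form $p=\sum_{i\in\mathcal T}x_ia_i$, where $\mathcal T\subseteq\Omega(y)$ indexes a simplex and all barycentric weights satisfy $x_i\ge\theta/(2n)$. Its $2n-1$ vectors $a_i$ are linearly independent, so $\mathcal T$ is a spanning tree of the complete bipartite graph.

Fix $v\in E$. Put $b_i=\langle a_i-p,v\rangle$ for $i\in\mathcal T$. Since $\sum x_ib_i=0$,

$$\max b=\sum_ix_i(\max b-b_i)\ge\frac\theta{2n}\operatorname{osc}(b).$$

If two edges share a column, the difference of their $b$-values is the difference of $v_1$ at their rows. Following tree paths gives $\operatorname{osc}(v_1)\le n\operatorname{osc}(b)$, and likewise for $v_2$. Hence $\|v\|\le\sqrt{2n}\,n\operatorname{osc}(b)$. This proves (5) with $\rho=\theta/(3n^{5/2})$. ∎

## 8 SINKHORN ON SHARP INSTANCES

Let the instance be $\rho$-sharp, and write $s_i=s_i(y^\star)$. At temperature $\eta$, put $v=(y-y^\star)/\eta$ and

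$$G(v)=\log\sum_i\exp\Big(\langle a_i-p,v\rangle-\frac{s_i}\eta\Big)=\log\sum_i\exp\frac{\langle a_i-p,y\rangle-C_i+\mathrm{OPT}}\eta .\tag{10}$$

The function $G$ is convex, with gradient $\mathcal MX(y,\eta)-p$. Its Hessian on $E$ is the covariance of $a_i$ under $X(y,\eta)$. Its minimiser $v^\star$ gives $X_\eta$, and we write $\Sigma=\nabla^2G(v^\star)$. From (5) and (10),

$$G(v)\ge\rho\|v\|,\quad G(0)\le\log N,\quad\|v^\star\|\le\frac{\log N}\rho,\quad\mathrm{OPT}-f_p(y)\le\eta\,G(v).\tag{11}$$

At $y=0$ we have $G\le\log N+\operatorname{osc}(C)/\eta$. Direct substitution shows that a step on mode $k$ lowers $G$ by $\mathrm{KL}(p_k\|r_k(X))$. By Pinsker's inequality and the greedy choice,

$$\text{each step lowers }G\text{ by at least }\|\nabla G\|^2/(2m).\tag{12}$$

**Lemma 8.1** (Global phase). *If $G\le G_0$, then $G\le2\log N$ after $\lceil8mG_0/\rho^2\rceil$ steps at the same temperature.*

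*Proof.* If $\|\nabla G(v)\|\le\rho/2$, convexity and (11) give

$$G(v)\le G(0)+\tfrac\rho2\|v\|\le\log N+\tfrac12G(v).$$

So while $G>2\log N$, the gradient has norm above $\rho/2$. Each such step lowers $G$ by at least $\rho^2/(8m)$, and $G\ge0$. ∎

**Lemma 8.2** (Linear phase). *Suppose $\Sigma\succeq\mu I$ and $G\le2\log N$. For $\zeta\in(0,1)$, we have $\|X-X_\eta\|_1\le\zeta$ after*

$$T(\zeta)=\Big\lceil\frac{36m^3\log N}{\mu^2}\Big\rceil+\Big\lceil\frac{6m}\mu\log\frac{4\log N}{\zeta^2}\Big\rceil$$

*further steps.*

*Proof.* Put $u=v-v^\star$ and $\Psi=G(v)-G(v^\star)\le2\log N$. Since $\mathcal MX_\eta=p$, we have $\Psi=\mathrm{KL}(X_\eta\|X)$.

If $\|u\|\le1/m$, then $X\ge e^{-1}X_\eta$ entrywise. A variance is a minimum of mean squared deviations, so $\nabla^2G(v)\succeq(\mu/3)I$ there. Integrating from $v^\star$ along the segment to any $v$ gives

$$\|\nabla G(v)\|\ge\tfrac\mu3\min\{\|u\|,1/m\}.$$

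A step with $\|\nabla G\|\ge\mu/(3m)$ lowers $\Psi$ by at least $\mu^2/(18m^3)$. The first term of $T(\zeta)$ bounds the number of these steps.

At any other step, $\|u\|\le3\|\nabla G\|/\mu$, so convexity gives $\Psi\le3\|\nabla G\|^2/\mu$. By (12), the step multiplies $\Psi$ by at most $1-\mu/(6m)$. Hence $\Psi\le\zeta^2/2$ after $T(\zeta)$ steps, and Pinsker's inequality finishes the proof. ∎

**Lemma 8.3** (Curvature independent of temperature). *Fix $C$, $\eta>0$ and $0<\rho\le\sigma/2$, and put*

$$\mu=\frac{\delta\rho^2}{2mn\log N}.$$

*Under marginal noise, the probability that the instance is $\rho$-sharp and $\Sigma\not\succeq\mu I$ is at most $\delta$.*

*Proof.* For $y\in\mathcal V$, let $W_y$ be the set of $p$ whose ball of radius $\rho$ lies in $Q(y)$. These sets are compact and convex, and their union $W$ is the sharpness event. They are at least $2\rho$ apart, because the $Q(y)$ have disjoint interiors.

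The entropic dual optimum $y_\eta(p)$ inverts the map $y\mapsto\mathcal MX(y,\eta)$. It is smooth for $p>0$, with derivative $\eta\Sigma^{-1}$. On $W_y$, the function $v^\star(p)=(y_\eta(p)-y)/\eta$ therefore has derivative $\Sigma^{-1}$. By (11), its norm is at most $(\log N)/\rho$.

Fix a unit vector $u\in E$ and a line parallel to it. The line meets $W_y$ in an interval $J_y$, possibly empty. Integrating the derivative of $\langle u,v^\star\rangle$ gives

$$\int_{J_y}u^\top\Sigma^{-1}u\le\frac{2\log N}\rho .$$

Conditionally on the line, $p$ has a Gaussian density $\varphi$ of standard deviation $\sigma$. The intervals are $2\rho$-separated and $\varphi$ is unimodal. Summing over the nonempty intervals,

$$\sum_y\max_{J_y}\varphi\le2\max\varphi+\frac1{2\rho}\le\frac1\rho .$$

Thus $\mathbb E[\mathbf 1_Wu^\top\Sigma^{-1}u]\le2(\log N)/\rho^2$. Summing over an orthonormal basis gives $\mathbb E[\mathbf 1_W\operatorname{tr}\Sigma^{-1}]\le\delta/\mu$. Markov's inequality concludes. ∎

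## 9 PROOFS OF THEOREMS 4.1–4.3: BIAS AND STEP COUNTS

We obtain confidence at least $1-5\delta$; replacing $\delta$ by $\delta/5$ gives the statements. For the first two theorems, take $R,\gamma,\rho$ from Theorem 3.2, work on its event, and set

$$\eta_0=\frac{\gamma\rho}{8m\log N}.$$

The quantities $R$, $\log N$, $1/\gamma$, $1/\rho$, $1/\eta_0$ and $1/\mu$ are bounded by polynomials in $m,n,1/\sigma,1/\delta$.

*Proof of Theorem 4.1.* By (11), $G(v^\star)\ge0$ and

$$(X_\eta)_i\le\exp\big(m(\log N)/\rho-s_i/\eta\big).$$

For $s\ge\gamma$ we have $se^{-s/\eta}\le\eta e^{-\gamma/(2\eta)}$. Summing over the cells and using (2), for $\eta\le\eta_0$,

$$\langle C,X_\eta\rangle-\mathrm{OPT}\le\eta\exp\Big(\frac{2m\log N}\rho-\frac\gamma{2\eta}\Big)\le\exp\Big(-\frac\gamma{4\eta}\Big).\tag{13}$$

This proves the theorem. ∎

*Proof of Theorem 4.2.* (a) Take $\eta=\min\{\eta_0,\gamma/(4\log(2/\varepsilon))\}$, so that the bias (13) is at most $\varepsilon/2$. This temperature is not random, so Lemma 8.3 applies conditionally on $C$. Put $\zeta=\varepsilon/(2mR)$. By Lemmas 8.1 and 8.2, $\|X-X_\eta\|_1\le\zeta$ after

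$$\Big\lceil\frac{8m(\log N+R/\eta)}{\rho^2}\Big\rceil+T(\zeta)\le P\log(2/\varepsilon)$$

steps. Now (4) gives (7).

(b) Apply Lemma 8.1 at temperature $\eta_0$. Then $\|y-y^\star\|\le2\eta_0(\log N)/\rho$, and so $|s_i(y)-s_i|\le\gamma/4$ for all $i$. Hence $\Omega(y^\star)=\{i:s_i(y)<\gamma/2\}$.

Let $S$ be the support of the optimal bag marginals $z^\star$. By Lemma 7.2, a table entry is in $S$ exactly when some cell using it has $s_i(y)<\gamma/2$. Min-sum message passing decides this for all entries.

Consider tables supported on $S$ that agree on adjacent bags and have the prescribed marginals. These are linear conditions, and $z^\star$ satisfies them. If $z'$ were another solution, then $z^\star+\theta(z'-z^\star)$ would be non-negative for small $\theta>0$. Its Markov plan would be supported in $\Omega(y^\star)$, hence optimal. This contradicts the uniqueness of $z^\star$. ∎

*Proof of Theorem 4.3.* Take $\rho$ from Theorem 3.3, and let $J=\lceil\log_2(6(\log N)/\varepsilon)\rceil$. Perform $\lceil64(\log N)/\rho^2\rceil$ steps at each temperature $2^{-j}$, $j=0,\dots,J$. Then perform $T(\varepsilon/4)$ more at the final temperature $\eta=2^{-J}$.

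Initially $G\le\log N+1\le4\log N$. By Lemma 8.1, a stage that begins with $G\le4\log N$ ends with $G\le2\log N$. Halving the temperature at fixed $y$ doubles every exponent in (10), so it at most doubles $G$. The bound therefore holds at every stage.

Apply Lemma 8.3 once, at the final temperature. Lemma 8.2 and (4) give $\|\hat X-X\|_1\le\varepsilon/2$ and $\langle C,\hat X-X_\eta\rangle\le\varepsilon/2$. The bias is at most $\eta\log N$, because entropy lies in $[0,\log N]$. By (11), $\mathrm{OPT}-f_p(y)\le2\eta\log N$. The three cost errors sum to at most $\varepsilon$. ∎

## 10 PROOF OF THEOREM 4.4: ITERATED RECOVERY

Write $\mathrm{OPT}(q)$ for the optimal cost with marginals $q$, extended homogeneously to any common total mass.

**Lemma 10.1.** *Let $q,q'$ be pairs of probability vectors with $\|q-q'\|_1\le\tau$. Let $\hat X$ be feasible for $q'$ with cost at most $\mathrm{OPT}(q')+\varepsilon'$. Then $\bar X=[\hat X-\tau]_+$ satisfies $\mathcal M\bar X\le q$ and*

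$$\langle C,\bar X\rangle+\mathrm{OPT}(q-\mathcal M\bar X)\le\mathrm{OPT}(q)+\varepsilon'.$$

*Proof.* Let $X^\star$ be optimal for $q$. View $X^\star-\hat X$ as a signed flow from rows to columns. Decompose it into simple paths and cycles that agree with its signs. Let $F$ be the sum of the paths and $H$ the sum of the cycles.

The paths have total weight $\|q-q'\|_1/2$, so $|F_{ij}|\le\tau$. Both $\hat X+F$ and $\hat X+H$ lie entrywise between $\hat X$ and $X^\star$. They are therefore feasible for $q$ and $q'$, respectively.

Feasibility of $\hat X+H$ gives $\langle C,H\rangle\ge-\varepsilon'$. So $\hat X+F=X^\star-H$ has cost at most $\mathrm{OPT}(q)+\varepsilon'$. It also dominates $\bar X$, and their difference is feasible for the residual marginals. ∎

*Proof of Theorem 4.4.* Since $\mathbb E\|\xi\|_1\le2n$, we have $\sigma\|\xi\|_1\le\tau/(8n)$ with probability at least $3/4$. In that case $q'\ge0$ and $\|q'-q\|_1\le\tau$. By Theorem 4.3, each draw is accepted with probability at least $1/2$. A round therefore uses $\mathrm{poly}(n)\log(2/\varepsilon)$ expected steps, which gives the stated total.

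An accepted $\hat X$ is $\varepsilon/3$-optimal by (2). Thresholding removes a positive mass of at most $n^2\tau=1/2$, so $\omega$ stays positive and at least halves in each round. By Lemma 10.1, the residual marginals stay non-negative, and a round increases

$$\langle C,Z\rangle+\mathrm{OPT}(p-\mathcal MZ)$$

by at most $\omega\varepsilon/3$. The total increase is at most $2\varepsilon/3$. The final residual has mass at most $\varepsilon/3$, so its rank-one plan costs at most $\varepsilon/3$. ∎

## 11 PROOFS OF PROPOSITIONS 5.1 AND 5.2: LOWER BOUNDS

*Proof of Proposition 5.1.* Put $\alpha=y_1(1)-y_1(2)$ and $\beta=y_2(1)-y_2(2)$. A row step sets

$$\alpha=\eta\log\frac{p_1(1)}{p_1(2)}-\eta\log\frac{e^{(\beta-C_{11})/\eta}+e^{-C_{12}/\eta}}{e^{(\beta-C_{21})/\eta}+e^{-C_{22}/\eta}}.$$

The second term is 1-Lipschitz in $\beta$, and the first differs by at most $10h$ between the instances. A column step is 1-Lipschitz in $\alpha$ and is the same map for both. After $t$ steps, their values of

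$$A=\eta\log(X_{12}/X_{21})=\alpha-\beta-C_{12}+C_{21}$$

thus differ by at most $20ht$.

For the upper sign, the optimum has $X_{12}=h$ and $X_{21}=0$. Closeness gives $X_{12}\ge3h/4$ and $X_{12}/X_{21}\ge3$. The Gibbs form also gives $X_{12}X_{21}\le e^{-1/\eta}/4$, so $X_{12}/X_{21}\ge h^2e^{1/\eta}$. Hence

$$A\ge\max\{\eta,\,1-2\eta\log(1/h)\}\ge\frac1{1+2\log(1/h)}.$$

For the lower sign, the same bound holds for $-A$. Comparing the two proves the claim. ∎

*Proof of Proposition 5.2.* Let $X^\star$ be the optimal plan and $s$ the tensor of optimal reduced costs. DR fixed points correspond to primal–dual optima, so the only one is $Y^\star=X^\star+\lambda(C-s)$. The iterates converge to it (Lions and Mercier, 1979).

The primal and dual optima are unique, so they are strictly complementary. Thus $Y^\star-\lambda C$ has no zero entry. Let $U=\ker\mathcal M$, let $V$ be the coordinate subspace on the support of $X^\star$, and write $\Pi$ for orthogonal projections. For large $t$, the error evolves by the two-subspace operator studied by Bauschke et al. (2014),

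$$\mathsf T=\Pi_U\Pi_V+\Pi_{U^\perp}\Pi_{V^\perp}.$$

It is the average of the identity and an orthogonal map, so it is normal.

Relabelling points within modes acts transitively on cells and preserves $U$. Every diagonal entry of $\Pi_{U^\perp}$ therefore equals $(d+1)/N$. Since $\dim V\le d+1$,

$$\kappa:=\|\Pi_{U^\perp}\Pi_V\|^2\le\operatorname{tr}(\Pi_V\Pi_{U^\perp})\le(d+1)^2/N\le m^2n^{2-m}.$$

Now $\mathsf T^\top\mathsf T=\Pi_V\Pi_U\Pi_V+\Pi_{V^\perp}\Pi_{U^\perp}\Pi_{V^\perp}$. The first block is at least $1-\kappa$ on $V$. The second has the same nonzero eigenvalues as $\Pi_{U^\perp}\Pi_{V^\perp}\Pi_{U^\perp}$, which is at least $1-\kappa$ on $U^\perp$.

It follows that $\|\mathsf Tx\|^2\ge(1-\kappa)\|x\|^2$ on $(\ker\mathsf T)^\perp$. By normality this space is the range of $\mathsf T$, which contains the error after one further iteration. ∎
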